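# How Much Can a Curriculum Teach? A Sharp Threshold and the Optimal Error Exponent in Teacher-Student Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Saglietti, Sarao Mannelli and Saxe studied a sparse teacher-student perceptron with $\alpha N$ examples in dimension $N$. They found that presenting easy examples first has little effect on the final error, unless learning phases are coupled elastically. We ask how far their two algorithms can be improved when the curriculum knows the teacher and places each example individually in one of $K$ stages. We assume that the irrelevant features have positive variance.

For $\alpha<2$, both algorithms, started from zero, keep a constant test error under every curriculum and all hyperparameters. For every $\alpha$, no rotation-equivariant learner reaches an error below $cK^{-\alpha}$. Our main result is that this exponent is attained for every $\alpha>2$ when $K$ grows as a power of $N$. Both algorithms reach $K^{-\alpha+o(1)}$, using vanishing learning rates or diverging couplings that are fixed before the data are drawn.

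In particular, the best permutation takes one-pass gradient descent to error $N^{-\alpha+o(1)}$. A time-independent small learning rate and weight decay suffice for $\alpha\ge5/2$ when the two difficulty levels coincide, and for larger $\alpha$ otherwise. The optimal curricula are only shown to exist. A polynomial-time construction gives error $N^{-c}$.

## 1 Introduction

A tutor who knows a subject can do more than separate easy exercises from hard ones. She can place each exercise so that its misleading details are offset by those of the others. The order of a lesson then carries information that is absent from its content.

Solvable theories of curriculum learning have mostly considered a much coarser choice. In the model of Bengio et al. [1], analysed in high dimension by Saglietti, Sarao Mannelli and Saxe [2], an example is easy or hard according to the variance of its irrelevant features. A curriculum decides which class comes first. The conclusion of [2] is that this mainly speeds up online learning, while a lasting gain in the batch setting needs an elastic coupling between phases. But a dataset of size $M$ has $M!$ orders. How good is the best one? How much data does it need? Could another learning rule make better use of it?

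In this work we answer these questions in the model of [2], with positive irrelevant variances and curricula that may depend on the teacher. The best achievable error has a sharp transition at two examples per input dimension. Below it, neither algorithm of [2] can approach the teacher from a zero initialisation. Above it, with suitable small steps, both reach error $N^{-\alpha+o(1)}$, and no rotation-equivariant learner has a better exponent.

**Further related work.** The closest improvement on [2] is by Mignacco and Mori [3], who optimise the difficulty schedule and the learning rate by numerical optimal control. Their curricula see only the class of an example. For positive variances, such curricula leave a constant error at every fixed $\alpha$, by Theorem 2 below.

Teacher-aware choice of data is the subject of machine teaching. Liu et al. [4] select an example from a pool at each step, and Cui, Saglietti and Zdeborová [5] study the best subset of a proportional dataset. Experiments have shown that order alone can steer training [6], and LeDoux [7] describes it as an information channel. We know of no earlier determination of the optimal error over all orders in the proportional limit.

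The number 2 comes from the geometry of random cones [8, 9]. What is new is that a permutation of prescribed weights reaches this threshold, at the precision allowed by counting. This is a relative of Gaussian vector balancing [10]. Our proof borrows two ideas: conditioning on an iterative algorithm before computing moments [11, 12], and adding constraints one at a time with a stopping argument, as in Perkins and Xu [13].

## 2 Model definition and overview of approach

**Data.** Fix $\rho\in(0,1]$, $\alpha_1,\alpha_2>0$ and, unless stated otherwise, $0<\Delta_1\le\Delta_2$. The teacher is a unit vector $e\in\mathbb R^N$ supported on $\lfloor\rho N\rfloor$ relevant coordinates. Class $s\in\{1,2\}$ contains $M_s=\lfloor\alpha_sN\rfloor$ inputs. Their coordinates are independent centred Gaussians, of variance $1$ if relevant and $\Delta_s$ otherwise. The labels are $y^\mu=\operatorname{sign}(e\cdot x^\mu)$. We write $M=M_1+M_2$ and $\alpha=\alpha_1+\alpha_2$.

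A student with relevant and irrelevant parts $W_r,W_i$ has test error
$$\varepsilon(W)=\frac1\pi\arccos\frac{W\cdot e}{\sqrt{|W_r|^2+\Delta_2|W_i|^2}}$$
on hard examples, with $\varepsilon(0)=1/2$.

**Algorithms.** Both algorithms of [2] are started at zero. The *online rule* is gradient descent on the square loss with activation $\sigma(h)=\operatorname{erf}(h/\sqrt2)$:
$$W\leftarrow(1-\gamma_t)W+\frac{\eta_t}{\sqrt N}\,\chi\Big(\frac{y\,W\cdot x}{\sqrt N}\Big)\,yx,\qquad \chi=\sigma'(1-\sigma)>0. \tag{1}$$
Here $\eta_t\ge0$ and $\gamma_t\in[0,1]$. The *elastic rule* solves one convex problem for each data slice $\mathcal D_\ell$:
$$W_\ell=\arg\min_W\sum_{\mu\in\mathcal D_\ell}\log\big(1+\exp(-y^\mu W\cdot x^\mu/\sqrt N)\big)+\frac{\gamma_\ell}2|W|^2+\frac{\gamma_{\ell-1,\ell}}2|W-W_{\ell-1}|^2. \tag{2}$$
Its two penalties are nonnegative and not both zero.

**Curricula.** A *$K$-stage curriculum* is a map $S:[M]\to[K]$, where $K\le M$. It may depend on the data, the teacher and the relevant coordinates. Rule (2) uses the stages as slices. Rule (1) visits the stages in turn and reads each in index order, so $K=M$ allows every permutation.

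A *learner* is a measurable map $L(X,y,S)\in\mathbb R^N$, where $X$ is the input matrix. It may know the class of each example. It is *equivariant* if $L(OX,y,S)=OL(X,y,S)$ for all orthogonal $O$. It may also use independent isotropic Gaussian vectors, such as a random initialisation, which are then rotated together with $X$. Both rules are equivariant.

Throughout, $N\to\infty$, and "w.h.p." means with probability tending to one. The positive constants $c,C$ do not depend on $N$ or $K$. An $o(1)$ in an exponent tends to zero in probability.

**Approach.** With small steps, both rules output nearly a multiple of $\sum_\mu c_\mu y^\mu x^\mu$. The hyperparameters fix the list of weights $c_\mu$, and the curriculum decides which example receives which weight. We must therefore permute a given vector so that it nearly lies in the kernel of a Gaussian matrix.

We first relax the permutations to their convex hull, and add artificial constraints until every approximate solution is close to a permutation. We then search among small reshufflings of that permutation. They retain almost all of the entropy, which gives the optimal exponent. Full proofs are in the Supplemental Material.

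## 3 Limits on any curriculum

Both rules keep the student in the cone
$$\mathcal C=\Big\{\sum_\mu c_\mu y^\mu x^\mu:\ c_\mu\ge0\Big\}.$$
For (2) this follows from the stationarity condition. It remains true if examples are replayed or the hyperparameters are tuned using the teacher.

**Theorem 1.** *If $\alpha<2$, then w.h.p. every $W\in\mathcal C$ has $\varepsilon(W)\ge c$.*

The second limit holds at every $\alpha$ and is not tied to these two rules.

**Theorem 2.** *There is $c>0$ such that, for every equivariant learner and every $1\le K\le M$, w.h.p.*
$$\min_S\varepsilon\big(L(X,y,S)\big)\ge cK^{-\alpha}.$$

An order based only on difficulty classes can be built into the learner, so it falls under $K=1$. More generally, a vanishing error requires a diverging number of stages.

## 4 Online learning in the large input limit

Our main result matches both limits.

**Theorem 3.** *Let $\alpha>2$ and $K=N^{\beta+o(1)}\le M$, with $\beta\in(0,1]$ fixed. There are deterministic numbers $\bar c_1,\dots,\bar c_K\in[c,C]$ with the following property. Run (1) for one pass, without weight decay, using learning rate $\eta\bar c_\ell$ in stage $\ell$, where $0<\eta\le N^{-\alpha}$. Then*
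$$\min_S\varepsilon=K^{-\alpha+o(1)}.$$

Every example is used exactly once. The schedule is independent of the data, so all the additional information about the teacher travels through the order.

**Constant hyperparameters.** Weight decay already gives different weights to different time slots. With somewhat more data, no schedule is needed.

**Theorem 4.** *Run (1) for one pass with $\eta_t=\eta\in(0,N^{-\alpha}]$ and $\gamma_t=\Gamma/M$. The best permutation has error $N^{-\alpha+o(1)}$ in each of these cases:*

1. *$\Delta_1=\Delta_2$ or $\rho=1$, with $\alpha\ge5/2$ and $\Gamma=4$;*
2. *$\alpha\ge15\Delta_2/\Delta_1$, with $\Gamma=(\Delta_1/\Delta_2)^{1/4}$.*

*Moreover, if $\alpha_1,\alpha_2\ge5/2$ and $\Gamma=4$, its error is at most $N^{-\min(\alpha_1,\alpha_2)+o(1)}$ for any ratio of variances, including $\Delta_1=0<\Delta_2$.*

## 5 Batch learning with elastic coupling

The analysis in [2] concentrates on two coupled phases. With many phases, the same algorithm has the optimal exponent.

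**Theorem 5.** *Take $\alpha$, $K$, $\bar c_\ell$ and $\eta$ as in Theorem 3. Rule (2) with $\gamma_\ell=0$ and $\gamma_{\ell-1,\ell}=1/(\eta\bar c_\ell)$ satisfies $\min_S\varepsilon=K^{-\alpha+o(1)}$.*

**Extensions.** The proofs give three further facts.

- For arbitrary $\eta>0$, the upper bounds in Theorems 3–5 hold with an additional term $C\eta\log N$.
- Under the assumptions of these theorems, a randomised algorithm that knows the teacher and the relevant coordinates finds w.h.p. a curriculum with error at most $N^{-c}$. It uses polynomially many matrix-vector products and sorts.
- The upper bounds in Theorems 3 and 5 also hold for $\Delta_1=0<\Delta_2$, if one stage may be skipped.

## 6 Conclusions

Three messages of [2] are that ordering mainly affects speed, that non-sparse tasks gain nothing, and that large gains may require changing the loss. These concern curricula based on difficulty classes, and we do not contradict them. Theorem 4 shows that they do not extend to arbitrary orders: with $\rho=1$ and the original loss, a permutation of $2.5N$ examples drives the error to zero.

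Our curricula rely on detailed knowledge of the teacher and on small steps. We leave open the best order at a learning rate of order one, whether constant hyperparameters can reach the threshold $2$, and whether the exponent $\alpha$ is attainable in polynomial time.

---

# Supplemental Material

## A Preliminaries

**Rescaling.** Put $\rho_1=\rho$ and $\rho_2=1-\rho$. By continuity there is $\theta\ge0$ with
$$\sum_s\frac{\alpha_s}{1+\theta\Delta_s}=\alpha\rho .$$
Set $a_s=\sqrt{1+\theta\Delta_s}$. Form a matrix $G$ with one column per example and two types of rows. For an example of class $s$:

- the type 1 rows hold the relevant part of $y^\mu x^\mu$ orthogonal to $e$, divided by $a_s$;
- the type 2 rows hold its irrelevant part, multiplied by $\sqrt\theta/a_s$.

If $\rho=1$, then $\theta=0$ and type 2 is absent. Otherwise $\theta>0$.

There are $N_j=\rho_jN+O(1)$ rows of type $j$, forming a matrix $G_j$. The entries are independent centred Gaussians, independent of the margins $u_\mu=|e\cdot x^\mu|$. Their variances are $p_{1s}=1/a_s^2$ and $p_{2s}=\theta\Delta_s/a_s^2$, so
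$$\sum_jp_{js}=1,\qquad\sum_s\alpha_sp_{js}=\alpha\rho_j. \tag{3}$$
Let $W=\sum_\mu c_\mu y^\mu x^\mu$ with nonnegative coefficients, not all zero, and put $z_\mu=a_sc_\mu$. Then
$$\tan\pi\varepsilon(W)\asymp\frac{|Gz|}{u\cdot z}. \tag{4}$$
We write $z_s$ for the part of $z$ in class $s$, and $\|z\|_j^2=\sum_sp_{js}|z_s|^2$. All Gaussian matrices below have operator norm $O(\sqrt N)$ w.h.p.

**Known results used.**

**(T1) Gordon's inequality and its convex converse** [14]. Let $A$ be a standard Gaussian matrix and $g,h$ independent standard Gaussian vectors. For $\psi$ continuous on a compact set, let
$$\mathsf P=\min_z\{|Az|+\psi(z)\},\qquad \mathsf A=\min_z\{(|h||z|-g\cdot z)_++\psi(z)\}.$$
Then $\Pr(\mathsf P<t)\le2\Pr(\mathsf A\le t)$. If the set and $\psi$ are convex, also $\Pr(\mathsf P>t)\le2\Pr(\mathsf A\ge t)$.

We apply this to one row type at a time, first minimising out any variables that do not multiply it. At the cost of a factor 4, this replaces $\sum_j|G_jz|$ by
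$$\sum_j\Big(|h_j|\,\|z\|_j-\sum_s\sqrt{p_{js}}\;g_{js}\cdot z_s\Big)_+\ \ge\ \sum_j|h_j|\,\|z\|_j-\sum_sg_s\cdot z_s. \tag{5}$$
Here $g_s=\sum_j\sqrt{p_{js}}\,g_{js}$ is standard Gaussian, by (3).

**(T2) Gaussian conditioning** [11]. Suppose a standard Gaussian matrix $A$ is observed through adaptively chosen products $Az$ and $A^\top v$. Let the queries span $E$ and $V$ respectively. Given the observations, $\Pi_V^\perp A\Pi_E^\perp$ has the law of $\Pi_V^\perp\tilde A\Pi_E^\perp$ for an independent copy $\tilde A$, and the rest of $A$ is known.

**(T3) Frank–Wolfe** [15]. Consider a convex function with $L$-Lipschitz gradient on a compact convex set of diameter $d$. After $T$ gradient evaluations and linear minimisations, the optimality gap is at most $2Ld^2/(T+2)$.

**(T4) Hypercontractivity** [16]. Let two jointly Gaussian standard vectors have cross-covariance $qI$. Both lie in a given set of Gaussian measure $p$ with probability at most $p^{2/(1+|q|)}$.

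**(T5) Spherical caps.** A uniform unit vector $v\in\mathbb R^n$ satisfies $\Pr(|v_1|\ge x)\le(1-x^2)^{(n-1)/2}$.

## B Proofs of the lower bounds

**Proof of Theorem 1.** Let $g,g'$ be independent standard normals. Since $\mathbb Eg_+^2=1/2$ and $\alpha<2$, there is $\tau>0$ with $\omega:=\mathbb E(g+\tau|g'|)_+^2<1/\alpha$.

Cauchy–Schwarz and (3) give $\|z\|_j\ge\sum_sp_{js}\sqrt{\alpha_s}\,|z_s|/\sqrt{\alpha\rho_j}$. Hence w.h.p., uniformly in $z$,
$$\sum_j|h_j|\,\|z\|_j\ge(1-o(1))\sum_s\sqrt{M_s/\alpha}\;|z_s|.$$
For $z\ge0$ we also have
$$(g_s+\tau u_s)\cdot z_s\le|(g_s+\tau u_s)_+|\,|z_s|=(1+o(1))\sqrt{M_s\omega}\;|z_s|.$$
So (5) exceeds $\tau\,u\cdot z$ on all nonnegative unit vectors. By (T1), applied conditionally on $u$, w.h.p. $\sum_j|G_jz|\ge\tau\,u\cdot z$ for all $z\ge0$. Now use (4). ∎

**Proof of Theorem 2.** Fix a map $S$ and an arbitrary sign vector $y$, so that $W=L(X,y,S)$ no longer depends on the true labels. For a unit vector $v$, let $O$ be the reflection that exchanges $e$ and $v$, and let $\Pr_v$ be the law of $OX$. The event $\mathcal E=\{\|X\|\le C\sqrt N\}$ is rotation invariant and holds w.h.p.

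Let $\Sigma_s$ be the covariance of class $s$. The matrix $O\Sigma_s^{-1}O-\Sigma_s^{-1}$ has rank at most two and bounded norm. Therefore $d\Pr_v/d\Pr\le\exp(CN)$ on $\mathcal E$. By equivariance,
$$\Pr(\angle(W,e)\le r,\ \mathcal E)=\Pr\nolimits_v(\angle(W,v)\le r,\ \mathcal E)\le\exp(CN)\Pr(\angle(W,v)\le r).$$
Averaging over uniform $v$ and using (T5) bounds the right side by $\exp(CN)\,r^{N-1}$.

There are $(2K)^M$ pairs $(y,S)$. For $r=cK^{-\alpha}$, the union bound is at most $C^Nc^{N-1}K^\alpha$, which tends to zero for small $c$. Finally, $\varepsilon(W)$ is at least a constant times $\angle(W,e)$. ∎

## C Balancing by permutations

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. A *profile* is a function $F\in C^2[0,1]$ with $F>0$ and $F'>0$. For a standard normal $g$, put
$$f=F\circ\Phi,\qquad v=\mathbb Ef(g)^2,\qquad m=\mathbb Ef'(g)=\mathbb E\,gf(g),\qquad\Lambda=\sup f'.$$

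**Proposition 6.** *Let $G$ have one or two row types and one or two classes, with variances satisfying (3). Assume that $\alpha>2$ and that the last class $s_*$ has $p_{js_*}>0$ for all $j$. Let $K=N^{\beta+o(1)}\le M$ with $\beta\in(0,1]$. Fix a profile and numbers $\kappa_s\in[1,\kappa]$ such that*
$$\alpha m^2>\kappa v,\qquad\kappa m\Lambda<v. \tag{6}$$
*Let $z^0_s$ be deterministic nondecreasing vectors with*
$$z^0_{s,i}=\kappa_sF(i/M_s)+O(1/K). \tag{7}$$
*Then for every $\zeta>0$, w.h.p. some $z$ obtained by permuting $z^0$ within classes satisfies $|Gz|\le NK^{-\alpha+\zeta}$.*

We may assume $\zeta<1$. Fix $\alpha'\in(2,\alpha)$ with $\alpha'>\alpha-\zeta/2$, and set
$$b=1/\lceil N^\delta\rceil,\qquad T=b^{-8},\qquad w=(bK)^{-\alpha'}.$$
Choose $\delta\in(0,1/100)$ so small that, for large $N$, $1/K\le b^4$ and $w\le K^{-\alpha+\zeta}$.

### Step 0. Reserved pairs

Let $H=\lfloor b^{5/4}N\rfloor$ and $R=H/b\sim b^{1/4}N$. Remove from $z^0_{s_*}$ the $2R$ entries with indices $\lfloor lM_{s_*}/2R\rfloor$, $1\le l\le 2R$. Split them into consecutive groups of size $2H$. In each group, pair the $l$-th entry with the $(l+H)$-th. By (7), the two weights in a pair differ by $\Theta(b)$.

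Give each pair to two fixed columns of class $s_*$, and let a sign $\varsigma_l$ decide which column receives which weight. From now on $G$, $z$ and $z^0$ refer to the remaining columns, of which $n_s\sim M_s$ are in class $s$. The removal was evenly spaced, so (7) holds with $n_s$ in place of $M_s$. The vector to be made small is
$$Gz+o+\sum_{l\le R}\varsigma_lD_l. \tag{8}$$
Here $o$ comes from the sums of paired columns. It is distributed as $r$ times a column of class $s_*$, with $r^2=O(R)=o(N)$. Each $D_l$ comes from a difference, and is distributed as $\Theta(b)$ times such a column. The objects $G,o,D_1,\dots,D_R$ are independent.

### Step 1. A coarse permutation from few queries

Let $\mathcal P$ be the convex hull of the within-class permutations of $z^0$. In this step we treat $o$ as an extra column with fixed coefficient $r$, and include $p_{js_*}r^2$ in $\|z\|_j^2$. Define $d_j=O(N)$ by
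$$\sqrt{d_j}\,\|z^0\|_j=m\sum_sp_{js}\kappa_sn_s .$$
Write $L_s=|z^0_s|$, so that $L_s^2\sim\kappa_s^2vn_s$. From $1\le\kappa_s\le\kappa$, (3) and (6),
$$d_j\ge(1-o(1))\frac{\alpha m^2}{\kappa v}N_j>N_j,\qquad\frac{\sqrt{d_j}}{\|z^0\|_j}\le\frac mv+o(1). \tag{9}$$
Append independent artificial rows to $(G,o)$ until type $j$ has $\lfloor d_j\rfloor$ rows. Call the result $(\hat G,\hat o)$, and put $\Psi(z)=\sum_j|\hat G_jz+\hat o_j|$. We claim that w.h.p.
$$\min_{\mathcal P}\Psi\le Cb^4N,\qquad\Psi(z)\ge c\sum_sL_s(L_s-|z_s|)-Cb^4N\quad\text{for all }z\in\mathcal P. \tag{10}$$
By (T1) it suffices to prove both statements for (5). There, dropping the Gaussian term of the extra column and replacing $|h_j|$ by $\sqrt{d_j}$ costs $O(\sqrt N\log N)$.

Let $\tilde z_s$ be the permutation of $z_s^0$ ordered like $g_s$. By (7) and the Dvoretzky–Kiefer–Wolfowitz inequality, $\tilde z_s=\kappa_sf(g_s)+O(b^4)$ coordinatewise. Thus
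$$g_s\cdot\tilde z_s=m\kappa_sn_s+O(b^4N).$$
The vector $g_{js}-\sqrt{p_{js}}\,g_s$ is independent of $g_s$, so its product with $\tilde z_s$ is $O(\sqrt N\log N)$. By the definition of $d_j$, each bracket in (5) is then $O(b^4N)$ at $\tilde z$. This proves the first statement.

For the second, Cauchy–Schwarz gives
$$\|z\|_j\ge\|z^0\|_j-\frac1{\|z^0\|_j}\sum_sp_{js}L_s(L_s-|z_s|).$$
Since $|z_s|\le L_s$ on $\mathcal P$, (9) yields
$$\sum_j\sqrt{d_j}\,\|z\|_j\ge m\sum_s\kappa_sn_s-\Big(\frac mv+o(1)\Big)\sum_sL_s(L_s-|z_s|).$$
The function $g-f(g)/\Lambda$ is nondecreasing. By the rearrangement inequality, $(g_s-f(g_s)/\Lambda)\cdot(\tilde z_s-z_s)\ge0$ on $\mathcal P$. Hence
$$g_s\cdot(\tilde z_s-z_s)\ge\frac{\tilde z_s\cdot(\tilde z_s-z_s)}{\kappa_s\Lambda}-Cb^4N\ge\frac{L_s(L_s-|z_s|)}{\kappa\Lambda}-Cb^4N.$$
Insert the last two displays into (5). Since $1/(\kappa\Lambda)>m/v$, this proves (10).

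Now run $T$ Frank–Wolfe steps on $|\hat Gz+\hat o|^2$ over $\mathcal P$. Each linear minimisation is a sort. By (T3) the gap is $O(N^2/T)$, so the output $z$ has $\Psi(z)\le Cb^4N$. By (10), $|z^0|^2-|z|^2\le Cb^4N$.

Let $z^*$ be the vertex of $\mathcal P$ ordered like $z$. Then $z\cdot(z^*-z)\ge0$, so $|z^*-z|^2\le|z^*|^2-|z|^2\le Cb^4N$. Consequently
$$|Gz^*+o|\le Cb^2N. \tag{11}$$

Condition on $o$, the artificial rows, and all the blockwise matrix-vector products used, including those with $z^*$. By (T2), block $(j,s)$ of $G$ can be written as
$$G^\flat_{js}+\sqrt{p_{js}}\;\Pi_{V_j}^\perp\tilde G_{js}\Pi_{E_s}^\perp. \tag{12}$$
The subspaces $V_j,E_s$ are known and have dimension $O(T)$. The known matrix $G^\flat_{js}$ has rank $O(T)$ and, w.h.p., norm $O(\sqrt N)$. The $\tilde G_{js}$ are fresh independent standard Gaussian matrices.

### Step 2. A cloud of nearby permutations

We treat each class separately and independently. Drop the index $s$ and write $n=n_s$. Draw a new standard Gaussian vector $U$. Let $z$ be the permutation of $z^0$ ordered like the scores $z^*+bU$, and put $\xi=(z-z^*)/b$.

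With probability at least $1/2$ over $U$,
$$\|U\|_\infty\le\log N,\qquad \big||U|-\sqrt n\big|+|\Pi_EU|+|\xi-U|\le b^{1/3}\sqrt N,\qquad|G^\flat U|\le b^{1/3}N. \tag{13}$$
All terms except $|\xi-U|$ are controlled by Gaussian tails and the rank bounds.

To bound that term, let $J$ be the distribution function of $\kappa_sF$ evaluated at a uniform variable. It is Lipschitz on $\mathbb R$ and $C^2$ on the interval $I=[\kappa_sF(0),\kappa_sF(1)]$. By (7), Hoeffding's inequality and a union bound over a grid, the empirical distribution function of the scores is w.h.p. $\mathbb EJ(t-bg)+O(b^4)$, uniformly in $t$. This equals $J(t)+O(b)$ everywhere. It equals $J(t)+O(b^2)$ at points of $I$ farther than $b\log N$ from the endpoints.

A score $t$ at such a point therefore receives weight $t+O(b^2)$. There are $O(bN\log N)$ other scores, and each receives weight $t+O(b\log N)$. Thus $|\xi-U|^2\le CbN\log^3N$, which proves (13).

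Next consider $\Pi_E\xi$, $G^\flat\xi$ and $|\Pi_E^\perp\xi|$. On (13) they range over a ball of radius $O(N)$ in dimension $O(T)$. Partition this ball into at most $N^{CT}$ cells of diameter $N^{-\alpha-1}$. Condition $U$ on (13) and on a most likely cell. This event has probability at least $N^{-CT}$.

Let $\nu_s$ be the resulting law of the unit vector $\hat\xi=\Pi_E^\perp\xi/|\Pi_E^\perp\xi|$, and let $\nu=\bigotimes_s\nu_s$. By (11)–(13), there are fixed numbers $r_s\sim\sqrt{n_s}$ and a fixed vector $t^0$ with $|t^0|\le Cb^{4/3}N$ such that, throughout the cloud,
$$(Gz+o)_j=t^0_j+b\sum_s\sqrt{p_{js}}\;r_s\,\Pi_{V_j}^\perp\tilde G_{js}\hat\xi_s+O(N^{-\alpha}). \tag{14}$$
The error is in Euclidean norm, on the event that $\|\tilde G_{js}\|=O(\sqrt N)$.

**The cloud is well spread.** Let $q$ be the inner product of two independent draws from $\nu_s$. By (13), $\hat\xi$ is within $Cb^{1/3}$ of $U/|U|$. So (T5) gives
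$$\Pr(|q|\ge x)\le N^{CT}\big(1-(x-Cb^{1/3})_+^2\big)^{(n-1)/2}. \tag{15}$$
At small distances we use instead
$$\nu_s(\text{any ball of radius }x)\le(Cx)^n\qquad\text{for }x\ge1/(bK). \tag{16}$$

To prove (16), note that two members of the cloud with $\hat\xi$ in the ball have $|z-z'|\le Cbx\sqrt n$. By (7) and $\min F'>0$, their vectors of ranks are within $Cbxn\sqrt n$ of each other. Counting integer points leaves at most $(Cbxn)^n$ rankings.

Before conditioning, the scores have joint density at most $b^{-n}$. On (13) they lie in a bounded interval. Each ranking therefore has conditional probability at most $N^{CT}(C/b)^n/n!$. Multiplying the two bounds gives (16).

**A pair estimate.** Put
$$\omega_{js}=\frac{p_{js}r_s^2}{\sum_{s'}p_{js'}r_{s'}^2},\qquad Q_j=\sum_s\omega_{js}q_s,$$
where $q_s$ is the overlap in class $s$. We claim that, for some $c_0>0$,
$$\iint\prod_j\max(1-Q_j^2,w^2)^{-N_j/2}\,\exp\Big(c_0N\sum_sq_s^2\Big)\,d\nu\,d\nu\le\exp(Cb^{1/3}N). \tag{17}$$

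Fix $\lambda\in(1/\alpha,1/\alpha')$. By (3), $\sum_jN_j\omega_{js}\sim n_s/\alpha$, which is eventually below $\lambda n_s$. Convexity gives $1-Q_j^2\ge\sum_s\omega_{js}(1-q_s^2)$. By the weighted arithmetic-geometric mean inequality, the product over $j$ in (17) is at most
$$\prod_s2^{N\mathbf 1\{1-q_s^2<w^2\}}\max(1-q_s^2,w^2)^{-\lambda n_s/2}.$$
The resulting integral factorises over classes. Fix a small constant $x_0$ and split each factor into three ranges.

- On $1-q^2\ge x_0^2$, cut $|q|$ into intervals of length $1/N$ and use (15). The contribution is at most $\exp(Cb^{1/3}N)\sup_{0\le x\le1}(1-x^2)^{(1-\lambda)n/2}\exp(c_0Nx^2)$. The supremum equals $1$ for small $c_0$.
- On a dyadic range $x^2/4\le1-q^2\le x^2$ with $1/(bK)\le x\le x_0$, one draw is within $2x$ of the other or of its negative. By (16), the contribution is at most $(Cx^{1-\lambda})^n\le1$. There are $O(\log N)$ such ranges.
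- On $1-q^2\le(bK)^{-2}$, (16) gives at most $(C(bK)^{\lambda\alpha'-1})^n\le1$.

This proves (17).

### Step 3. Cancelling the revealed directions

Let $V=\bigoplus_jV_j$. We choose the reserved signs so that $t^1=t^0+\sum_l\varsigma_lD_l$ satisfies, w.h.p.,
$$|\Pi_Vt^1|\le CN^{-\alpha},\qquad|t^1|\le Cb^{9/8}N. \tag{18}$$

Divide by $b$ and rescale each $V_j$ by a constant. Then $\Pi_VD_l$ becomes $k_lg_l$, with deterministic $k_l\in[c,C]$ and independent standard Gaussian vectors $g_l$ of dimension $O(T)$. The vector $\Pi_Vt^0$ becomes a vector $t$ with $|t|\le Cb^{1/3}N=o(R)$.

Choose $R'\le R/2$ such that $\sqrt{2/\pi}\sum_{l\le R'}k_l=|t|+O(1)$. For $l\le R'$ set $\varsigma_l=-\operatorname{sign}(g_l\cdot t)$. The residual $t'=t+\sum_{l\le R'}\varsigma_lk_lg_l$ has $\mathbb E|t'|^2\le CRT$. So $|t'|^2\le RT\log N$ w.h.p.

Given $t'$, each choice of the remaining signs cancels it to within $N^{-\alpha}$ with the same probability $p\ge N^{-CT}$. Two uniformly random choices produce sums with correlation
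$$q=\sum_{l>R'}k_l^2\varsigma_l\varsigma_l'\Big/\sum_{l>R'}k_l^2,$$
which is sub-Gaussian with variance proxy $O(1/R)$. By (T4), the number $\mathcal N$ of successful choices obeys
$$\frac{\mathbb E\mathcal N^2}{(\mathbb E\mathcal N)^2}\le\mathbb E\,p^{-2|q|}\to1,$$
because $T\log N=o(\sqrt R)$. Hence $\mathcal N>0$ w.h.p.

The chosen signs are independent of the vectors $\Pi_V^\perp D_l$. The signed sum of these vectors therefore has norm $O(b\sqrt{RN})=O(b^{9/8}N)$ w.h.p. This proves (18). We now condition on the $D_l$ as well.

### Step 4. Cancelling the fresh directions

Choose an orthonormal basis of each $V_j^\perp$ in which all coordinates of $\Pi_{V_j}^\perp t_j^1$ are equal. Up to the error in (14), coordinate $i$ of (8) is $\Theta(b\sqrt N)$ times $Y_i(\hat\xi)-t_i$, where $|t_i|\le Cb^{1/8}$. The $Y_i$ are independent centred Gaussian processes of unit variance. A row of type $j$ has covariance $Q_j$.

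It remains to find $\hat\xi$ in the support of $\nu$ with
$$|Y_i(\hat\xi)-t_i|\le2w\quad\text{for all }i. \tag{19}$$
Indeed, (8) then has norm at most $CbNw+CN^{-\alpha}\le NK^{-\alpha+\zeta}$.

Let $\psi_i(\hat\xi)$ be the indicator of the $i$-th condition divided by its probability. Put $\tau=\max_i|t_i|+2w\le Cb^{1/8}$. Then $\psi_i\le\exp(\tau^2)/w$. On $[-\tau,\tau]^2$, the bivariate normal density with correlation $Q$ is at most $\exp(\tau^2)(1-Q^2)^{-1/2}$ times the product of its marginals. Together these give
$$\mathbb E\,\psi_i(\hat\xi)\psi_i(\hat\xi')\le\exp(\tau^2)\max(1-Q_j^2,w^2)^{-1/2}. \tag{20}$$

We also need higher moments. Fix an even integer $P$. If $Y_i(\hat\xi^1),\dots,Y_i(\hat\xi^P)$ have pairwise correlations at most $q_0=o(1)$ in absolute value, then
$$\Big|\mathbb E\prod_{l\le P}\big(\psi_i(\hat\xi^l)-1\big)\Big|\le C_Pq_0^{P/2}. \tag{21}$$
To see this, expand the product. Each term is an average, over points with coordinates in $[-1,1]$, of the ratio of a correlated Gaussian density to the standard one. The expectation is thus a smooth function of the correlations near zero, with derivatives bounded independently of $N$. It vanishes whenever one variable is uncorrelated with all the others. Every monomial in its Taylor expansion therefore involves all $P$ indices, and so has degree at least $P/2$.

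Now reveal the rows one at a time. Define
$$Z_i=\int\prod_{l\le i}\psi_l\,d\nu,\qquad\Omega_i=\iint\prod_{l\le i}\psi_l(\hat\xi)\psi_l(\hat\xi')\,\exp\Big(c_0N\sum_sq_s^2\Big)d\nu\,d\nu .$$
By (17), (20), Markov's inequality and a union bound, w.h.p. $\Omega_i\le\exp(A)$ for all $i$, where $A=Cb^{1/4}N$.

Put $\varrho_i=Z_i/Z_{i-1}$ and
$$B_i=2A-2\sum_{l\le i}\log\max(\varrho_l,1/2).$$
Stop at the first $i$ for which $\Omega_i>\exp(A)$, or $\varrho_i<1/2$, or $B_i>b^{1/8}N$.

Suppose the process has not stopped by time $i$. Then $B_i=2A-2\log Z_i$, and $B_i\ge A$ because $Z_i^2\le\Omega_i$. Let $\nu^{(i)}$ be $\nu$ conditioned on the first $i$ constraints. Markov's inequality gives
$$\nu^{(i)}\otimes\nu^{(i)}\Big(c_0N\sum_sq_s^2>B_i\Big)\le\frac{\Omega_i}{Z_i^2}\exp(-B_i)\le\exp(-A).$$
Since $\psi_{i+1}$ is polynomially bounded, tuples containing such a pair contribute less than any power of $1/N$ to each fixed moment of $\varrho_{i+1}-1=\int(\psi_{i+1}-1)\,d\nu^{(i)}$. All other pairs have $Q_j^2\le B_i/(c_0N)\le Cb^{1/8}$. Moreover $\tau^2\le CB_i/N$.

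By (20) and (21), conditionally on the first $i$ rows,
$$\mathbb E\varrho_{i+1}=1,\qquad\mathbb E(\varrho_{i+1}-1)^2\le\frac{CB_i}N,\qquad\Pr(\varrho_{i+1}<1/2)\le C_Pb^{P/32}\le N^{-2},$$
where $P$ is a sufficiently large constant.

For all $\varrho\ge0$ we have $-\log\max(\varrho,1/2)\le-(\varrho-1)+(\varrho-1)^2$. So before stopping, the conditional expectation of $B_{i+1}$ is at most $(1+C/N)B_i$. One step lowers $B_i$ by at most $O(\log N)=o(A)$, so the stopped process is nonnegative. There are at most $N$ rows, and its final expectation is therefore at most $CA$.

The probability of stopping because $B_i>b^{1/8}N$ is thus $O(b^{1/8})$. The other two causes also have probability $o(1)$. Hence w.h.p. the process never stops and the last $Z_i$ is positive. This gives (19) and proves Proposition 6. ∎

## D From permutations to learning rules

### Linearisation

In Theorems 3–5 the output has the form
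$$W=\frac\eta{\sqrt N}\sum_\mu c_\mu\,\chi(h_\mu)\,y^\mu x^\mu .$$
Here $c_\mu\in[c,C]$ is the weight of the stage or time slot of example $\mu$, and $h_\mu$ is its signed preactivation when it is used. For rule (2) this is the stationarity condition, with $\chi(h)=1/(1+\exp h)$. In both cases $\chi$ is bounded and Lipschitz, and $\chi(0)>0$.

List the signed inputs in order of presentation. The vector $h$ equals $\eta/N$ times a triangular or block-triangular truncation of their Gram matrix, applied to a vector with bounded entries. Weight decay only adds bounded diagonal factors.

By dyadic splitting, such a truncation is a sum of $O(\log N)$ matrices, each made of submatrices on disjoint rows and columns. Its norm is therefore $O(N\log N)$. So $|h|\le C\eta\sqrt N\log N$ for every order, and
$$\Big|\sum_\mu c_\mu\big(\chi(h_\mu)-\chi(0)\big)y^\mu x^\mu\Big|\le C\eta N\log N.$$
Also $\sum_\mu c_\mu u_\mu\ge cN$ w.h.p. With $G$ again the full matrix of Section A, (4) gives
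$$\varepsilon(W)\le C|Gz|/N+C\eta\log N. \tag{22}$$
The lower bounds in Theorems 3–5 follow from Theorem 2. For the upper bounds, it remains to check the hypotheses of Proposition 6.

### Proof of Theorems 3 and 5

Take $\kappa=1$. For $f_0(g)=(g+t)_+$ with $t>0$,
$$m=\Phi(t),\qquad\Lambda=1,\qquad v=(1+t^2)\Phi(t)+t\varphi(t)>m\Lambda .$$
As $t\downarrow0$, $v/m^2\to2$. So (6) holds for small $t$ whenever $\alpha>2$.

To obtain a profile, replace $f_0'$ by a smooth compactly supported approximation $k$ with $0\le k\le f_0'$. Set
$$f(g)=\int_{-\infty}^gk+t'(1+\Phi(g))$$
with $t'>0$ small. Then $F=f\circ\Phi^{-1}$ is a profile and $\Lambda\le1+t'$. By dominated convergence, (6) persists.

Give each class $K'=\lfloor K/2\rfloor$ stages, and give its $l$-th stage the weight $\bar c=F(l/K')/a_s$. Leave any remaining stage empty, with weight 1. The vectors $z^0_{s,i}=F(\lceil iK'/M_s\rceil/K')$ satisfy (7), and each within-class permutation defines a curriculum. Proposition 6 and (22) finish the proof. ∎

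### Proof of Theorem 4

Take $F(x)=\exp(\Gamma(x-1/2))$. Slot $t$ has weight
$$(1-\Gamma/M)^{M-t}=\exp(-\Gamma/2)F(t/M)+O(1/M).$$
Interleave the classes evenly, so that the $i$-th slot of class $s$ is at time $iM/M_s+O(1)$. Up to a common factor, (7) holds with $K=M$ and $\kappa_s=a_s/a_1\le\sqrt{\Delta_2/\Delta_1}$.

Put $Y=\Phi(g/\sqrt2)-1/2$. Direct integration and the Gaussian orthant formula give
$$v=\frac{\sinh\Gamma}\Gamma,\qquad m=\frac\Gamma{2\sqrt\pi}\,\mathbb E\cosh(\Gamma Y),\qquad\mathbb EY^2=\frac{\arcsin(1/3)}{2\pi}=0.054086\ldots$$

*Case 1.* Here $\kappa=1$, $\Gamma=4$ and $6.822<v<6.823$. Jensen's inequality gives
$$\mathbb E\cosh4Y\ge\cosh\big(4\sqrt{\mathbb EY^2}\big)>1.4648.$$
The function $\cosh4y-8y^2$ increases with $|y|$. Also $|Y|\le|\Phi(g)-1/2|$, and the right side is uniform on $[0,1/2]$. Hence
$$\mathbb E\cosh4Y\le\tfrac12\sinh2-8\big(\tfrac1{12}-\mathbb EY^2\big)<1.58.$$
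Thus $1.6528<m<1.783$.

The function $f'=4\varphi f$ is largest at the unique root $g_*$ of $g=4\varphi(g)$, and $g_*<0.985$. Since $\Phi(0.985)<0.8378$, we get $\Lambda=g_*f(g_*)<3.81$. Therefore $\frac52m^2>6.829>v$ and $m\Lambda<6.80<v$, which is (6).

*Case 2.* Take $\kappa=\sqrt{\Delta_2/\Delta_1}$, so that $\Gamma^2=1/\kappa\le1$. Then
$$1\le v<1.18,\qquad\frac\Gamma{2\sqrt\pi}\le m\le\Lambda<0.66\,\Gamma .$$
So $\kappa m\Lambda<v$ and $\kappa v/m^2<15\kappa^2\le\alpha$.

*Last statement.* Apply Proposition 6 to each class separately, with the profile of Case 1 and the nonzero rows rescaled to unit variance. Class $s$ has at least $\alpha_s-o(1)$ columns per nonzero row. Its weighted sum can therefore be given a component orthogonal to $e$ of norm at most $N^{1-\alpha_s+o(1)}$. Add the two sums and use the linearisation bound. ∎

### The extensions in Section 5

The statement for arbitrary $\eta$ is (22).

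For the polynomial-time statement, stop after Step 1 and set all reserved signs to $+1$. By (11), the vector (8) then has norm $O(b^{9/8}N)$ w.h.p.

Finally, let $\Delta_1=0$. If $\alpha_1<\rho\alpha$, the equation for $\theta$ still has a solution. Proposition 6 allows $p_{21}=0$, so the proof of Theorems 3 and 5 is unchanged. If $\alpha_1\ge\rho\alpha$, put the hard examples in the skipped stage. Apply the one-class case to the easy examples in the relevant subspace, where their load is $\alpha_1/\rho\ge\alpha$. ∎
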